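# A short proof of the formula for the minimum of Gaussian Bethe free energy on a single cycle

Claude

*Autonomous unpublished manuscript*

## Abstract

Loopy belief propagation (LBP) approximates marginals by stationary points of the Bethe free energy. For a Gaussian model on a single cycle, Nishiyama and Watanabe found the minimum of this free energy. Each inverse variance there is the true one multiplied by $\sqrt{1+\varepsilon}$, for an explicit quantity $\varepsilon$.

We give a short proof for every positive definite model on a cycle with $\varepsilon>-1$, which is the whole range in which the formula defines densities. We reverse the sign of one edge, compute the determinant in two ways, and apply Gibbs' inequality. The proof uses no messages. It shows that the minimum is global and unique among all beliefs with finite second moments and entropies, Gaussian or not. The same determinant identity gives all fixed points of the message precisions and the necessary condition $\varepsilon\ge-1$ for their convergence.

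## Probabilistic inference

Decoding, image restoration and inference in Bayesian networks all require marginals of a posterior distribution. We consider hidden variables $\mathbf x=(x_1,\dots,x_d)$ whose posterior, given data $\mathbf y$, is Gaussian. With the origin moved to the posterior mean,

$$P(\mathbf x\mid\mathbf y)\propto\exp\{-\tfrac12\mathbf x^TS\mathbf x\}.$$

Throughout, $S=(s_{ij})$ is symmetric and positive definite. The graph $G=\{V,E\}$ joins $i\neq j$ when $s_{ij}\ne0$, and $N_i$ is the set of neighbors of $i$. With $\Delta_{ij}$ denoting the cofactors of $S$, the true covariance is

$$C=S^{-1}=(c_{ij}),\qquad c_{ij}=\frac{\Delta_{ij}}{\det S}.$$

The formulas in Theorems 1–3 and Condition 1 are due to Nishiyama and Watanabe [1] (see also [2]), and we keep the numbering of [1]. The main result is Theorem 2. Its proof below needs only the Lemma.

The standard route on a cycle is the transfer-matrix calculation for periodic Jacobi matrices [3]. One composes $d$ fractional linear updates, solves a quadratic equation, and converts its coefficients from tridiagonal minors to cofactors of $S$. One must then select a root and prove that it gives a minimum. General results bear on this last step: for walk-summable models, LBP converges [4], the Gaussian Bethe free energy is bounded below [5], and the fixed point with positive definite beliefs is unique [6]. Our proof needs neither that calculation nor these results.

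The version of [1] available to us contains no proofs. We have not seen the proofs in [2] or the later sections of [6], so our comparison is with the route just described.

## Belief propagation & Bethe free energy

A family of *beliefs* $b$ consists of probability densities $b_i(x_i)$ for $i\in V$ and $b_{ij}(x_i,x_j)$ for $\{ij\}\in E$, where $b_{ij}$ has marginals $b_i$ and $b_j$. We require finite second moments and finite entropies. Up to an additive constant, the Bethe free energy is

$$F(b)=\sum_{i\in V}\int b_i\,\tfrac12s_{ii}x_i^2+\sum_{\{ij\}\in E}\int b_{ij}\,s_{ij}x_ix_j+\sum_{\{ij\}\in E}\int b_{ij}\log b_{ij}-\sum_{i\in V}(|N_i|-1)\int b_i\log b_i .$$

We write $K(p\|q)=\int p\log(p/q)$. Gibbs' inequality says that $K(p\|q)\ge0$ for probability densities $p,q$, with equality only when $p=q$ almost everywhere.

## Gaussian BP algorithm

Let $\lambda_{i\to j}$ be the precision (inverse variance) of the message from $i$ to $j$. Let $\rho_{j\to i}$ be the fraction of $s_{jj}$ assigned to the factor on the edge $\{ij\}$. In terms of $\tilde\lambda_{i\to j}=\lambda_{i\to j}-\rho_{j\to i}s_{jj}$, the rules for messages and node beliefs are

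$$\tilde\lambda_{i\to j}\leftarrow-\frac{s_{ij}^2}{s_{ii}+\sum_{k\in N_i\setminus\{j\}}\tilde\lambda_{k\to i}},\qquad \Lambda_i=s_{ii}+\sum_{k\in N_i}\tilde\lambda_{k\to i}.\tag{1}$$

A *fixed point* is a real family of message precisions, with nonzero denominators in (1), that the update leaves unchanged.

## Single cycle

In this section $G$ is the cycle $1,2,\dots,d$, with $d\ge3$ and indices taken modulo $d$. Put

$$\varepsilon=\frac{(-1)^d\,4s_{12}s_{23}\cdots s_{d1}}{\det S},\qquad D=(1+\varepsilon)(\det S)^2,\qquad h_{ij}=1-2s_{ij}c_{ij}.$$

**Lemma (true covariances on a single cycle).** *If $N_i=\{j,k\}$, then*

$$h_{ij}+h_{ik}=2s_{ii}c_{ii},\tag{2}$$

$$h_{ij}^2-4s_{ij}^2c_{ii}c_{jj}=1+\varepsilon.\tag{3}$$

*Proof.* Equation (2) restates $(SC)_{ii}=1$.

Let $S'$ be $S$ with the signs of $s_{ij}$ and $s_{ji}$ reversed. A nonzero term in the permutation expansion of $\det S$ changes sign exactly when it uses just one of these two entries. Such a permutation has a cycle of length at least three in $G$, so it is one of the two one-step rotations. Each of these contributes $(-1)^{d-1}s_{12}\cdots s_{d1}$ to $\det S$. Hence $\det S'=(1+\varepsilon)\det S$.

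On the other hand, $S'C$ agrees with the identity matrix outside rows $i$ and $j$. Therefore

$$1+\varepsilon=\det(S'C)=\det\begin{pmatrix}h_{ij}&-2s_{ij}c_{jj}\\-2s_{ij}c_{ii}&h_{ij}\end{pmatrix}.\qquad\square$$

The matrices $S$ and $S'$ are the familiar periodic and antiperiodic Jacobi matrices [3]. Sign changes of edges also enter Gaussian BP through two-fold graph covers [6, 7].

**Theorem 1 (messages).** *On a single cycle, a fixed point exists if and only if $\varepsilon\ge-1$. The fixed points are then exactly*

$$\lambda^*_{i\to j}=\frac{s_{ij}\Delta_{ij}+(2\rho_{j\to i}-1)s_{jj}\Delta_{jj}-s_{kj}\Delta_{kj}\pm\sqrt D}{2\Delta_{jj}},\qquad N_j=\{i,k\},$$

*with one choice of sign for each of the two directions around the cycle.*

*Proof.* The two directions do not interact in (1), so we treat $i\to i+1$. Define $u_i$ by $\tilde\lambda_{i-1\to i}=(u_i-h_{i-1,i})/(2c_{ii})$, and abbreviate $h=h_{i,i+1}$. By (2), the denominator in (1) is $a_i=(h+u_i)/(2c_{ii})$. By (3), the fixed-point equations become

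$$(h+u_i)(h-u_{i+1})=h^2-(1+\varepsilon),\tag{4}$$

and the right side is positive. The constant solutions are $u_i=\pm\sqrt{1+\varepsilon}$. They give the stated formula, because $(SC)_{jj}=1$ implies $h_{ij}=s_{jj}c_{jj}+s_{kj}c_{kj}-s_{ij}c_{ij}$.

It remains to show that every real solution is constant. At a fixed point $s_{i+1,i+1}=a_{i+1}+s_{i,i+1}^2/a_i$, so

$$\mathbf x^TS\mathbf x=\sum_i a_i\Big(x_i+\frac{s_{i,i+1}}{a_i}x_{i+1}\Big)^2.$$

Choosing $\mathbf x\neq0$ that annihilates the $d-1$ squares other than the $i$th shows that $a_i>0$. Thus both factors on the left of (4) are positive. Rearranging (4) gives

$$\frac{1+\varepsilon-u_i^2}{h+u_i}=u_{i+1}-u_i=\frac{1+\varepsilon-u_{i+1}^2}{h-u_{i+1}}.$$

Consecutive increments of $u$ therefore have the same sign (positive, negative or zero). They sum to zero around the cycle, so they all vanish. $\square$

**Theorem 2 (beliefs).** *On a single cycle with $\varepsilon>-1$, the Bethe free energy has a unique global minimizer $b^*$. It consists of the centered Gaussian densities with precisions*

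$$\Lambda_i^*=\frac{\det S}{\Delta_{ii}}\sqrt{1+\varepsilon},\qquad \Lambda^*_{ij}=\begin{pmatrix}E_{ij}/\Delta_{ii}&s_{ij}\\ s_{ij}&E_{ij}/\Delta_{jj}\end{pmatrix},\qquad i\in V,\ \{ij\}\in E,$$

*where*

$$E_{ij}=\frac{\det S+\sqrt D}{2}-s_{ij}\Delta_{ij}.$$

*Proof.* Put $r=\sqrt{1+\varepsilon}$, so that $\Lambda_i^*=r/c_{ii}$ and $E_{ij}/\Delta_{ii}=(h_{ij}+r)/(2c_{ii})$.

We first check that $b^*$ is a family of beliefs. By (3),

$$(1-h_{ij})^2=4s_{ij}^2c_{ij}^2\le4s_{ij}^2c_{ii}c_{jj}<h_{ij}^2,$$

so $h_{ij}>0$ and $\Lambda^*_{ij}$ has positive diagonal. Again by (3), its Schur complement at $i$ is

$$\frac{h_{ij}+r}{2c_{ii}}-\frac{2s_{ij}^2c_{jj}}{h_{ij}+r}=\frac{h_{ij}+r}{2c_{ii}}-\frac{h_{ij}-r}{2c_{ii}}=\Lambda_i^*>0,$$

and likewise at $j$. Hence $\Lambda_{ij}^*$ is positive definite, and $b^*_{ij}$ has marginals $b_i^*$ and $b_j^*$.

Next, (2) gives $\frac{h_{ij}+r}{2c_{ii}}+\frac{h_{ik}+r}{2c_{ii}}-\frac r{c_{ii}}=s_{ii}$ for $N_i=\{j,k\}$. Comparing coefficients, we obtain

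$$\tfrac12\mathbf x^TS\mathbf x=-\sum_i\log b^*_{i,i+1}+\sum_i\log b_i^*+\text{const}.$$

For any beliefs $b$, the marginal constraints allow us to substitute this identity term by term into $F$. The result is

$$\begin{aligned}F(b)-F(b^*)&=\sum_i\big[K(b_{i,i+1}\|b^*_{i,i+1})-K(b_i\|b_i^*)\big]\\&=\sum_i\int b_i(x_i)\,K\big(b_{i,i+1}(\cdot\mid x_i)\,\big\|\,b^*_{i,i+1}(\cdot\mid x_i)\big)\,dx_i\ \ge\ 0.\end{aligned}$$

If equality holds, each ratio $b_{i,i+1}/b^*_{i,i+1}$ is almost everywhere a function of $x_i$ alone. Going around the cycle in the other direction shows that it is also a function of $x_{i+1}$ alone. It is therefore constant, and normalization gives $b=b^*$. $\square$

The second half of this proof uses two known ideas. Rewriting a model in terms of its beliefs is the reparameterization of [8]. Pairing each node entropy with an edge entropy underlies the convexity of the Bethe free energy on graphs with one cycle [9, 10]. What we add is the use of the Lemma to read the beliefs directly from $S^{-1}$.

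The Lemma also explains why all nodes have the same relative error. In the form used in [6, (1.1)], the LBP variances $v_i$ and auxiliary edge variables $f_{ij}$ satisfy $s_{ii}v_i=1+f_{ij}+f_{ik}$ and $f_{ij}(1+f_{ij})=s_{ij}^2v_iv_j$. With $g_{ij}=1+2f_{ij}$, these equations read

$$g_{ij}+g_{ik}=2s_{ii}v_i,\qquad g_{ij}^2-4s_{ij}^2v_iv_j=1.$$

They are (2) and (3) with $1$ in place of $1+\varepsilon$. Dividing every $c_{ii}$ and $h_{ij}$ by $\sqrt{1+\varepsilon}$ therefore solves them.

**Condition 1 (convergence).** *On a single cycle, the message precisions can converge to finite limits only if $\varepsilon\ge-1$.*

*Proof.* The limits satisfy $\tilde\lambda_{i\to j}(s_{ii}+\tilde\lambda_{k\to i})=-s_{ij}^2\neq0$ for $N_i=\{j,k\}$. They form a fixed point, and Theorem 1 applies. $\square$

The hypothesis $\varepsilon>-1$ of Theorem 2 is implicit in [1] and cannot be weakened. Every stationary point of $F$ among Gaussian beliefs is the family of beliefs of an LBP fixed point ([11]; see [12, Theorem 4] for the Gaussian case). By (2) and the proof of Theorem 1, a fixed point has

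$$\Lambda_i=\frac{\pm\sqrt{1+\varepsilon}\pm\sqrt{1+\varepsilon}}{2c_{ii}}.$$

This is positive only when $\varepsilon>-1$ and both signs are $+$. For $\varepsilon\le-1$ there is thus no minimum among Gaussian beliefs.

## Numerical examples

Consider

$$S_1=\begin{pmatrix}3&1&1\\1&3&1\\1&1&3\end{pmatrix},\qquad S_2=\begin{pmatrix}10&9&1\\9&10&5\\1&5&10\end{pmatrix}.$$

For $S_1$ we have $\varepsilon=-1/5$, $c_{ii}=2/5$ and $h_{ij}=6/5$. Identity (3) reads $36/25-16/25=4/5$. Theorem 2 gives $\Lambda_i^*=\sqrt5$, while the true inverse variance is $5/2$.

The matrix $S_2$ is the example of [1] with $\varepsilon=-9$. On the edge $\{12\}$, identity (3) reads $77.5^2-6014.25=-8$. There is no fixed point.

## Arbitrary graph

For completeness we include the weak-coupling result of [1]. The argument is routine, and we claim no simplification here. Let $S=S_d+sS_o$, where $S_d$ is diagonal with entries $s_{ii}>0$, and $S_o$ is symmetric with zero diagonal and off-diagonal entries $s_{ij}$.

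**Theorem 3 (small correlations).** *On any graph, for small $|s|$ there is a fixed point with*

$$\Lambda_i^*(s)=s_{ii}-s^2\sum_{j\ne i}\frac{s_{ij}^2}{s_{jj}}+O(s^4).$$

*The true inverse variance satisfies*

$$\frac{\det S}{\Delta_{ii}}=\Lambda_i^*(s)+\delta_is^3+O(s^4),\qquad \delta_i=2\sum_{\substack{j<k\\ j,k\ne i}}\frac{s_{ij}s_{jk}s_{ki}}{s_{jj}s_{kk}}.$$

*Proof.* With $t=s^2$, the fixed-point equations are

$$\tilde\lambda_{i\to j}\Big(s_{ii}+\sum_{k\in N_i\setminus\{j\}}\tilde\lambda_{k\to i}\Big)+ts_{ij}^2=0.$$

At $t=0$, $\tilde\lambda=0$, their Jacobian in $\tilde\lambda$ is diagonal and invertible. The implicit function theorem gives a solution $\tilde\lambda_{i\to j}=-ts_{ij}^2/s_{ii}+O(t^2)$, which yields the first expansion.

Let $A$ and $B$ be $S_d$ and $S_o$ with row and column $i$ deleted, and let $w=(s_{ji})_{j\neq i}$. The Schur complement formula gives

$$\frac{\det S}{\Delta_{ii}}=s_{ii}-s^2w^T(A+sB)^{-1}w=s_{ii}-s^2w^TA^{-1}w+s^3w^TA^{-1}BA^{-1}w+O(s^4).$$

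The coefficient of $s^3$ is $\delta_i$. $\square$

## Summary

For a positive definite Gaussian model on a single cycle, $1+\varepsilon$ is the factor by which $\det S$ changes when one edge changes sign. Writing this factor as a $2\times2$ determinant shows that, for $\varepsilon>-1$, the beliefs of Nishiyama and Watanabe have consistent marginals. Gibbs' inequality then shows that they are the unique global minimizer of the Bethe free energy. The same identity determines all fixed points of the message precisions, which exist exactly when $\varepsilon\ge-1$.
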